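# A short proof of the strong consistency of the kernel classifier on a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Summary:** Loubes and Pelletier (2008) showed that the kernel classification rule on a closed Riemannian manifold of dimension $d$ is strongly consistent, for every distribution of the data, as soon as $h_n\to0$ and $nh_n^d\to\infty$. We give a short, self-contained proof of this theorem under the same assumptions, together with an exponential bound. The regression function is never estimated. Instead, the rule is tested at one random point in each cell of a partition, which reduces the problem to Hoeffding's inequality and a union bound.

*AMS subject classification:* Primary: 62G20, 62H30

*Key words and phrases:* Kernel rule, strong consistency, Riemannian manifold, stratified sampling

## 1 Introduction

Directions, rotations and shapes are examples of data that lie on a manifold. The kernel rule extends naturally to such data: a new point receives the label that wins a weighted vote among the observations within geodesic distance $h_n$ of it. Using the kernel of Pelletier (2005), Loubes and Pelletier (2008) proved that this rule is asymptotically optimal on every compact manifold without boundary. Our purpose is to give a simpler proof of their theorem.

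Let $X$ be an observation and $Y\in\{0,1\}$ its label. A *classifier* is a measurable $\{0,1\}$-valued function $\psi$ of the observation, and its risk is $L(\psi)=\mathbb P(\psi(X)\ne Y)$. The risk is smallest for the *Bayes rule* $g^\star$, which predicts $1$ at $p$ exactly when $\mathbb P(Y=1\mid X=p)>1/2$. For a classifier $g_n$ built from a sample, $L(g_n)$ is computed conditionally on the sample, and *strong consistency* means that $L(g_n)\to L(g^\star)$ almost surely.

In $\mathbb R^d$, the standard proof for the kernel rule is due to Devroye and Krzyżak (1989); see Devroye et al. (1996, Theorem 10.1), and Zhao (1989) for related exponential bounds. It is the simplest earlier proof we know of at this generality, and it is the one that Loubes and Pelletier adapt. After bounding covering numbers, it takes five steps.

1. The excess risk is bounded by the $L^1$ error of a regression estimate, normalized by the expected kernel.
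2. The integrals of the normalized kernel are bounded uniformly (their Lemma 4.3).
3. The bias is controlled through approximation by continuous functions (their Lemma 4.4).
4. The expected fluctuation is controlled by a variance computation and a second covering argument (their Lemma 4.5).
5. The inequality of McDiarmid (1989) turns convergence in mean into almost sure convergence.

One may also argue at a single test point, as in Devroye (1981) or, for nearest neighbors, Chaudhuri and Dasgupta (2014). That route relies on a differentiation theorem for measures, and it gives almost sure convergence only under a growth condition that is stronger by a factor $\log n$. A differentiation condition also underlies the results of Abraham et al. (2006) in function spaces.

The proof below replaces the five steps by one lemma and uses no differentiation theorem. Cut the manifold into $N=o(n)$ cells of diameter at most $h_n/2$, and fix one test point in each. Suppose that the rule wrongly predicts $0$ at the test points of some cells of substantial total weight. Adding up the votes cast at these points gives a nonpositive sum of $n$ independent bounded variables with positive mean. This event is exponentially unlikely in $n$, and there are only $2^N=e^{o(n)}$ sets of cells. Averaging over the test points then recovers the excess risk.

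The tools are classical. A union bound over sets of cells, combined with Hoeffding's inequality, is a familiar way to treat histograms; see Biau and Györfi (2005) and Györfi and Weiss (2021). Devroye (1983) reduced kernel density estimates to cell counts by approximating the kernel. Drawing one point per cell is stratified sampling, as in Haber (1966). Our passage from fixed to random test points, by Fubini's theorem and Markov's inequality, is used with one test point by Chaudhuri and Dasgupta (2014). What we have not found in earlier work is the use of stratified test points to apply the histogram argument, with no approximation of the kernel, to a rule that is not constant on the cells.

Section 2 fixes the notation and the assumptions. The theorem is stated in Section 3 and proved in Section 4.

## 2 Notation and definitions

Throughout, $(M,g)$ is a $d$-dimensional compact Riemannian manifold without boundary, with geodesic distance $d_g$ and volume measure $v_g$. We write $B(p,r)$ for the open geodesic ball, and we fix $h_0>0$ strictly smaller than the injectivity radius of $M$.

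For $q=\exp_p(u)$ with $\|u\|\le h_0$, the *volume density* $\theta_p(q)$ is the absolute value of the Jacobian determinant of $\exp_p$ at $u$. This is a continuous, nonvanishing function on the compact set $\{(p,u)\in TM:\|u\|\le h_0\}$. Hence there is $\kappa\ge1$ such that
$$
\kappa^{-1}\le\theta_p(q)\le\kappa\qquad\text{whenever } d_g(p,q)\le h_0. \tag{2.1}
$$
Let $\omega$ be the volume of the unit ball of $\mathbb R^d$. Integrating (2.1) in normal coordinates gives
$$
\kappa^{-1}\omega r^d\le v_g(B(p,r))\le\kappa\,\omega r^d,\qquad p\in M,\quad 0<r\le h_0. \tag{2.2}
$$

As in Loubes and Pelletier (2008), $K:\mathbb R_+\to\mathbb R_+$ is a continuous function with support $[0,1]$, satisfying $\int_{\mathbb R^d}K(\|u\|)\,\mathrm du=1$ and $\inf_{[0,1/2]}K>0$. The *kernel* with bandwidth $0<h\le h_0$ is
$$
K_h(p,q)=\frac{1}{h^d\,\theta_p(q)}\,K\!\left(\frac{d_g(p,q)}{h}\right),
$$
understood to be $0$ when $d_g(p,q)>h$. Put $a=\kappa^{-1}\inf_{[0,1/2]}K>0$ and $b=\kappa\sup K$. By (2.1),
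$$
a\,\mathbf 1_{\{d_g(p,q)\le h/2\}}\le h^dK_h(p,q)\le b\,\mathbf 1_{\{d_g(p,q)\le h\}}. \tag{2.3}
$$

## 3 Kernel classification rule

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent pairs with a common, arbitrary Borel distribution on $M\times\{0,1\}$. Recode the labels as $Z=2Y-1$ and $Z_i=2Y_i-1$. Given bandwidths $0<h_n\le h_0$, the vote at $p$ and the *kernel classification rule* are
$$
S_n(p)=\sum_{i=1}^nZ_iK_{h_n}(p,X_i),\qquad g_n(p)=\mathbf 1_{\{S_n(p)>0\}}.
$$
This is rule (3.1) of Loubes and Pelletier (2008), including the convention that ties go to the label $0$.

**Theorem 3.1** *If $h_n\to0$ and $nh_n^d\to\infty$, then $L(g_n)\to L(g^\star)$ almost surely. More precisely, there is $\gamma>0$, depending only on $(M,g)$, $h_0$ and $K$, such that for each $\varepsilon>0$,*
$$
\mathbb P\big(L(g_n)-L(g^\star)>\varepsilon\big)\le2e^{-\gamma n\varepsilon^2}\qquad\text{for all sufficiently large } n. \tag{3.1}
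$$

The index from which (3.1) holds may depend on $\varepsilon$, the bandwidths and the distribution. Apart from Borel measurability, the only property of the kernel used in the proof is (2.3). In particular, the theorem remains true if the factor $1/\theta_p(q)$ is omitted.

## 4 Proofs

Section 4.1 constructs the partition, Section 4.2 contains the probabilistic argument, and Section 4.3 deduces the theorem.

### 4.1 A partition of the manifold

We begin with the usual packing argument, a version of which appears in Loubes and Pelletier (2008, Lemma 4.2). Thanks to (2.2), no curvature comparison is needed.

**Lemma 4.1** *There is a constant $C$, depending only on $(M,g)$ and $h_0$, with the following property. For $0<h\le h_0/2$, there is a Borel partition of $M$ into $N\le Ch^{-d}$ cells $A_1,\dots,A_N$ of diameter at most $h/2$, such that every closed ball of radius $h$ meets at most $C$ cells.*

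**Proof:** If $z_1,\dots,z_N$ are at mutual distances at least $h/4$, the balls $B(z_j,h/8)$ are disjoint, so (2.2) gives $N\le8^d\kappa\,\omega^{-1}v_g(M)\,h^{-d}$. Take such a family with $N$ maximal. Then the balls $B(z_j,h/4)$ cover $M$, and the sets
$$
A_j=B(z_j,h/4)\setminus\bigcup_{i<j}B(z_i,h/4)
$$
form a partition into cells of diameter at most $h/2$. If $A_j$ contains a point within distance $h$ of $q$, then $B(z_j,h/8)\subset B(q,2h)$. By disjointness and (2.2), this happens for at most $16^d\kappa^2$ indices $j$. □

### 4.2 Auxiliary results

We use the following case of the inequality of Hoeffding (1963). If $W_1,\dots,W_n$ are independent and identically distributed in $[-1,1]$, with mean $m>0$, then
$$
\mathbb P(W_1+\dots+W_n\le0)\le e^{-nm^2/2}. \tag{4.1}
$$
Indeed, for $t>0$, Markov's inequality and convexity bound the left side by $(\mathbb Ee^{-tW_1})^n\le(\cosh t-m\sinh t)^n$, whose infimum over $t$ is $(1-m^2)^{n/2}$.

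Let $\mu$ be the law of $X$, and let $f:M\to[-1,1]$ be a Borel version of $p\mapsto\mathbb E[Z\mid X=p]$. Define two measures of mass at most one by
$$
\mathrm d\nu_+=\max(f,0)\,\mathrm d\mu,\qquad \mathrm d\nu_-=\max(-f,0)\,\mathrm d\mu.
$$
We write $\{S_n\le0\}$ for the random set $\{p\in M:S_n(p)\le0\}$, and we put $c=a/(bC)$.

**Lemma 4.2** *Assume that $h_n\to0$ and $nh_n^d\to\infty$, and let $\varepsilon>0$. For all sufficiently large $n$,*
$$
\mathbb P\big(\nu_+\{S_n\le0\}>3\varepsilon\big)\le e^{-c^2n\varepsilon^2/9}.
$$
*The same bound holds for $\nu_-\{S_n\ge0\}$.*

**Proof:** Exchanging the two labels changes the sign of $S_n$ and exchanges $\nu_+$ with $\nu_-$, so it is enough to prove the first bound. We may assume that $\nu_+(M)>3\varepsilon$.

Finite Borel measures on $M$ are inner regular, so there is a compact set $F\subset\{f>0\}$ with $\nu_+(M\setminus F)\le\varepsilon$. The sets $F^h=\{q:d_g(q,F)\le h\}$ decrease to $F$ as $h\downarrow0$, and $\nu_-(F)=0$. Hence, for all large $n$, the bandwidth $h=h_n$ satisfies
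$$
h\le h_0/2\qquad\text{and}\qquad\nu_-(F^h)\le c\varepsilon/2. \tag{4.2}
$$
Fix such an $n$ and take the partition of Lemma 4.1. Put $F_j=F\cap A_j$ and $w_j=\nu_+(F_j)$, and let $I=\{j:w_j>0\}$.

*Fixed test points.* Let $\mathbf p=(p_j)_{j\in I}$ be deterministic, with $p_j\in F_j$, and set
$$
T(\mathbf p)=\sum_{j\in I}w_j\,\mathbf 1_{\{S_n(p_j)\le0\}}.
$$
Call a set $J\subset I$ *heavy* if $\sum_{j\in J}w_j>\varepsilon$. For each heavy $J$, define
$$
\varphi_J(q)=\frac{h^d}{bC}\sum_{j\in J}K_h(p_j,q).
$$
Each $F_j$ has diameter at most $h/2$, so (2.3) gives $\varphi_J\ge c$ on $\bigcup_{j\in J}F_j$. At most $C$ of the points $p_j$ lie within distance $h$ of any given $q$, and none does if $q\notin F^h$. So (2.3) also gives $0\le\varphi_J\le\mathbf 1_{F^h}$. Therefore $Z\varphi_J(X)$ takes values in $[-1,1]$ and, by (4.2),
$$
\mathbb E[Z\varphi_J(X)]=\int\varphi_J\,\mathrm d\nu_+-\int\varphi_J\,\mathrm d\nu_-\ge c\varepsilon-\nu_-(F^h)\ge\frac{c\varepsilon}{2}.
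$$
If $T(\mathbf p)>\varepsilon$, there is a heavy $J$ with $S_n(p_j)\le0$ for all $j\in J$, and then
$$
\sum_{i=1}^nZ_i\varphi_J(X_i)=\frac{h^d}{bC}\sum_{j\in J}S_n(p_j)\le0.
$$
The heavy sets form a deterministic family with at most $2^N$ members. Applying (4.1) to each of them, we obtain
$$
\mathbb P\big(T(\mathbf p)>\varepsilon\big)\le2^Ne^{-c^2n\varepsilon^2/8}\qquad\text{for every }\mathbf p. \tag{4.3}
$$

*Random test points.* Let $Q$ be the product probability measure on $\prod_{j\in I}F_j$ whose $j$-th factor is $\nu_+(\cdot\cap F_j)/w_j$. For every realization of the sample,
$$
\int T\,\mathrm dQ=\sum_{j\in I}\nu_+\big(F_j\cap\{S_n\le0\}\big)=\nu_+\big(F\cap\{S_n\le0\}\big).
$$
Since $\nu_+(M\setminus F)\le\varepsilon$ and $T\le1$, it follows that
$$
\nu_+\{S_n\le0\}\le\varepsilon+\int T\,\mathrm dQ\le2\varepsilon+Q\{\mathbf p:T(\mathbf p)>\varepsilon\}.
$$
The function $T$ is jointly measurable in $\mathbf p$ and the sample. Markov's inequality, Fubini's theorem and (4.3) thus give
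$$
\mathbb P\big(\nu_+\{S_n\le0\}>3\varepsilon\big)\le\frac1\varepsilon\int\mathbb P\big(T(\mathbf p)>\varepsilon\big)\,Q(\mathrm d\mathbf p)\le\frac{2^N}{\varepsilon}\,e^{-c^2n\varepsilon^2/8}.
$$
Finally, $N\le Ch_n^{-d}=o(n)$, so the right side is at most $e^{-c^2n\varepsilon^2/9}$ for all large $n$. □

### 4.3 Proof of Theorem 3.1

Every classifier $\psi$ satisfies $\mathbf 1_{\{\psi(X)\ne Y\}}=Y-Z\psi(X)$, whence $L(\psi)=\mathbb EY-\int\psi f\,\mathrm d\mu$. Since $g^\star=\mathbf 1_{\{f>0\}}$ and $g_n=\mathbf 1_{\{S_n>0\}}$,
$$
L(g_n)-L(g^\star)=\nu_+\{S_n\le0\}+\nu_-\{S_n>0\}\ge0.
$$
Lemma 4.2, applied to both terms with $\varepsilon/6$ in place of $\varepsilon$, gives (3.1) with $\gamma=c^2/324$. These bounds are summable in $n$. The Borel–Cantelli lemma, used for $\varepsilon=1,\frac12,\frac13,\dots$, shows that $L(g_n)\to L(g^\star)$ almost surely. □

## References

[1] Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification. *Annals of the Institute of Statistical Mathematics*, **Vol. 58**, pp. 619–633.

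[2] Biau, G. and Györfi, L. (2005). On the asymptotic properties of a nonparametric $L_1$-test statistic of homogeneity. *IEEE Transactions on Information Theory*, **Vol. 51**, pp. 3965–3973.

[3] Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *Advances in Neural Information Processing Systems*, **Vol. 27**. arXiv:1407.0067.

[4] Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *The Annals of Statistics*, **Vol. 9**, pp. 1310–1319.

[5] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *The Annals of Statistics*, **Vol. 11**, pp. 896–904.

[6] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

[7] Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*, **Vol. 23**, pp. 71–82.

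[8] Györfi, L. and Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, **Vol. 22**. arXiv:2010.00636.

[9] Haber, S. (1966). A modified Monte-Carlo quadrature. *Mathematics of Computation*, **Vol. 20**, pp. 361–368.

[10] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **Vol. 58**, pp. 13–30.

[11] Loubes, J.-M. and Pelletier, B. (2008). A kernel-based classifier on a Riemannian manifold. *Statistics & Decisions*, **Vol. 26**, pp. 35–51.

[12] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics 1989*, pp. 148–188. Cambridge University Press.

[13] Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. *Statistics and Probability Letters*, **Vol. 73**, pp. 297–304.

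[14] Zhao, L. C. (1989). Exponential bounds of mean error for the kernel estimates of regression functions. *Journal of Multivariate Analysis*, **Vol. 29**, pp. 260–273.
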